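# The critical weight of the corrector in Mehrotra-type algorithms for sufficient linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Liu and Liu obtained two polynomial Mehrotra-type algorithms for sufficient linear complementarity problems by multiplying the negative part of the damped corrector by $1/k$, where $k$ is computed from the predictor. We determine how far this factor can be raised. For a continuous weight $\omega(k)\in(0,1]$ and methods that reduce the gap at every step, the critical value is $(5+4\sqrt k)/k$. Below it, a method with suitably small parameters needs $\mathcal O((1+\chi)n\log((x^0)^Ts^0/\epsilon))$ iterations, where $\chi$ is the handicap and the constant depends on the margin and the parameters. Above it, there is a central point from which every feasible step raises the gap, for every centering parameter in $[0,1]$. For such methods, the corrector of Salahi, Peng and Terlaky therefore has critical handicap exactly $6$. With the weight $k^{-\theta}$, the two original algorithms keep their complexity for $\theta\ge1/2$, provided their fixed centering constants are below $1/2$. For $0\le\theta<1/2$ both can stall after one step from the central path, and the second can converge to a non-solution of a problem of order two.

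*Keywords:* Linear complementarity problem; Interior-point method; Mehrotra-type algorithm; Handicap; Failure of convergence

## 1. Introduction

Among the interior-point methods (IPMs) that followed Karmarkar's work [6], Mehrotra's predictor–corrector algorithm [10] is the usual basis of software; see Wright [14]. Zhang and Zhang [15] gave polynomial variants of it. For linear programming (LP), Salahi et al. [12] safeguarded the centering parameter, damped the corrector by the predictor step size, and obtained $\mathcal O(nL)$ iterations. The corrector is also known to be harmful at times. Cartis [1] showed that a related primal–dual corrector algorithm can fail on LPs. Nocedal et al. [11] observed numerically that the corrector can increase complementarity, and Colombo and Gondzio [2] control correctors by weights.

Kojima et al. [7] extended IPMs to $P_*(\kappa)$ linear complementarity problems (LCPs), with bounds linear in the handicap $\chi$. Gurtuna et al. [5] gave methods that do not use $\chi$ as an input. Recently E.-Nagy and Végh [4] replaced $\chi$ by its best value under rescaling, and Ma et al. [9] reduced the dependence to $\sqrt{1+\chi}$ for a Newton path-following method. Liu, Liu and Liu [8] proved an $\mathcal O((1+\chi)n\log((x^0)^Ts^0/\epsilon))$ bound for two Mehrotra-type algorithms. Their main device is to divide the negative components of the corrector of [12] by a number $k_a\in[1,1+4\chi]$ obtained from the predictor.

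This division almost removes those components when the problem is far from monotone, although keeping more of them can lengthen the step by a power of $\chi$ (Example 3). We therefore ask whether the division is needed, and how much of it. We replace $1/k_a$ by a continuous weight $\omega(k_a)\in(0,1]$ and prove the following.

- For methods that reduce the gap at every step, with centering parameters in $[0,1]$, the critical weight is $\omega^*(k)=(5+4\sqrt k)/k$. With a fixed margin below it, one such method attains the bound of [8]. Above it, none can leave a certain central point (Theorems 2 and 3). For the corrector of [12] the transition occurs at handicap $6$.
- The two algorithms of [8] keep their bound if $\omega(k)\le k^{-1/2}$ and their parameters satisfy $\gamma<1/3$ and $\rho_1<1/2$, respectively (Theorem 1). If $\sqrt k\,\omega(k)$ is unbounded, then for every choice of parameters they stall on an open set of problems and starting points, even though they do not forbid an increase of the gap (Theorem 4).
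- For $\omega(k)=k^{-\theta}$ with $0\le\theta<1/2$, and any fixed centering parameter in $(0,1)$, the direction can have an attracting zero that is not a solution. No step sizes in $[0,1]$ escape from it (Theorem 5).

To our knowledge these thresholds are new. Unlike the failure in [1], those in Theorems 4 and 5 affect algorithms that are polynomial on every monotone problem.

We write $e$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. Products and powers of vectors are componentwise. The mean of the components of $x$ over an index set $U$ is $\bar x_U$.

Section 2 recalls the problem. Section 3 states the algorithms and proves the upper bounds. Section 4 constructs the counterexamples, Section 5 gives small exact examples, and Section 6 concludes.

## 2. Sufficient horizontal linear complementarity problems

For $Q,R\in\mathcal R^{n\times n}$ and $b\in\mathcal R^n$, the horizontal LCP (HLCP) asks for $z=(x,s)$ with
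$$xs=0,\qquad Qx+Rs=b,\qquad x,s\ge0.$$
The pair $(Q,R)$ is $P_*(\kappa)$ if $Qu+Ry=0$ implies
$$\sum_{u_iy_i<0}|u_iy_i|\le(1+4\kappa)\sum_{u_iy_i>0}u_iy_i. \tag{1}$$
It is *sufficient* if this holds for some $\kappa\ge0$ (see [13]), and the least such $\kappa$ is its *handicap* $\chi$. All pairs in this paper are sufficient. The handicap of a block diagonal pair is the largest handicap of its blocks.

In our examples $R=-I$ and $Q$ is triangular with positive diagonal. Then $Q$ is a $P$-matrix, and the problem has exactly one solution [3].

Let $\mathcal F^0$ be the set of feasible points with $x,s>0$. For such a point put $w=xs$, $g=x^Ts$ and $\mu_g=g/n$. The algorithms work in the neighborhood
$$\mathcal N_\infty^-(\gamma)=\{z\in\mathcal F^0:\ w\ge\gamma\mu_ge\}.$$
A point is *central* if $w=\mu_ge$.

## 3. The weighted algorithms and their convergence analysis

### 3.1. The algorithms

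The predictor is the solution of
$$Q\Delta x^a+R\Delta s^a=0,\qquad s\Delta x^a+x\Delta s^a=-w. \tag{2}$$
Let $\alpha_a$ be the largest feasible step in $(0,1]$ along it, let $g_a$ be the gap after that step, and put $\tau=(g_a/g)^3$. With $v=\Delta x^a\Delta s^a$, define
$$S_+=\sum_{v_i>0}v_i,\qquad S_-=\sum_{v_i<0}|v_i|,\qquad k_a=\max\{1,S_-/S_+\}.$$
If $S_+=0$, then $v=0$ by (1), and the full predictor step solves the problem. So we assume $S_+>0$, and then $k_a\le1+4\chi$.

A *weight* is a continuous function $\omega:[1,\infty)\to(0,1]$. It defines the corrector term
$$h_i=\begin{cases}\alpha_av_i,&v_i>0,\\ \omega(k_a)\,\alpha_av_i,&v_i\le0.\end{cases} \tag{3}$$
For a centering parameter $\sigma\in[0,1]$, the search direction solves
$$Q\Delta x+R\Delta s=0,\qquad s\Delta x+x\Delta s=\sigma\mu_ge-w-h. \tag{4}$$

Put $z(\alpha)=z+\alpha(\Delta x,\Delta s)$. Let $\alpha_c$ be the supremum of those $\alpha\in[0,1]$ for which the segment from $z$ to $z(\alpha)$ lies in $\mathcal N_\infty^-(\gamma)$. Then $z(\alpha_c)$ lies in the neighborhood or solves the problem. Set
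$$\check\alpha=\min\left\{\alpha_c,\ \frac{(1-\sigma)g}{2\Delta x^T\Delta s}\right\}, \tag{5}$$
omitting the second term if $\Delta x^T\Delta s\le0$. Finally, let $\varsigma=\gamma/(1-\gamma)$.

**Algorithm 1.**
Input: a weight $\omega$, $\epsilon>0$, $\gamma\in(0,0.4]$ and $z^0\in\mathcal N_\infty^-(\gamma)$.

- Step 1. Stop if $g\le\epsilon$.
- Step 2. Solve (2). If $g_a<\epsilon$, stop at the predictor point.
- Step 3. Take $\sigma=\tau$ if $\alpha_a\ge0.1$ and this choice gives $\alpha_c\ge\gamma/(3n)$. Otherwise take $\sigma=\varsigma$.
- Step 4. Replace $z$ by $z(\check\alpha)$ and go to Step 1.

**Algorithm 2.** The parameters are $0<\rho_0<\rho_1\le0.9$ and $\gamma=\rho_0/(1+\rho_0)$, so that $\varsigma=\rho_0$. Proceed as in Algorithm 1, but in Step 3 take $\sigma=\min\{\max\{\rho_0,\tau\},\rho_1\}$.

**Algorithm 3.** The parameters are $0<\delta\le1$ and $0<\gamma\le\delta/4$. Proceed as in Algorithm 1, but take $\sigma=\delta/2$ and a step that minimizes the gap over $[0,\alpha_c]$.

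**Remark 1.** (i) For $\omega(k)=1/k$, Algorithms 1 and 2 are those of [8]. The customary restriction $\alpha_c\le1$ is not written out there. It matters only in Theorem 5 and Example 2.

(ii) For $\omega\equiv1$, (3) is the damped corrector of [12]. On monotone problems $k_a=1$, so all weights with $\omega(1)=1$ give the same iterates.

### 3.2. Polynomial complexity below the critical weight

The effect of the corrector on the gap is measured by
$$\eta=-\frac{e^Th}{g}=\frac{\alpha_a(\omega(k_a)S_--S_+)}{g}.$$
Let $g(\alpha)$ be the gap at $z(\alpha)$, and let $\phi_i(\alpha)=x_i(\alpha)s_i(\alpha)-\gamma g(\alpha)/n$. From (4),
$$g(\alpha)=\bigl(1-\alpha(1-\sigma-\eta)\bigr)g+\alpha^2\Delta x^T\Delta s, \tag{6}$$
$$\phi_i(\alpha)=(1-\alpha)\phi_i(0)+\alpha\Bigl[\bigl((1-\gamma)\sigma-\gamma\eta\bigr)\mu_g-h_i\Bigr]+\alpha^2\Bigl[\Delta x_i\Delta s_i-\frac\gamma n\Delta x^T\Delta s\Bigr]. \tag{7}$$
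As in [8], we use the inequalities
$$4v_i\le w_i,\qquad -\alpha_a^2v_i\le(1-\alpha_a)w_i. \tag{8}$$
The first holds because $\Delta x_i^a/x_i+\Delta s_i^a/s_i=-1$. The second says that the products at the predictor point are nonnegative.

**Lemma 1.** (See [5] and [8, Lemma 1].) *For $x,s>0$ and $r\in\mathcal R^n$, the system $Qu+Ry=0$, $su+xy=r$ has a unique solution, and*
$$\|uy\|\le(2^{-3/2}+\chi)\|w^{-1/2}r\|^2,\qquad u^Ty\le\tfrac14\|w^{-1/2}r\|^2.$$

The weight $1/k$ of [8] ensures $\eta\le0$. To treat other weights, define
$$E(k)=\frac{k\,\omega(k)-1}{4(1+\sqrt k)},\qquad \omega^*(k)=\frac{5+4\sqrt k}{k}.$$
Note that $E(k)-1$ has the same sign as $\omega(k)-\omega^*(k)$.

**Lemma 2.** *At every point of $\mathcal F^0$ we have $\eta\le\max\{0,E(k_a)\}$.*

**Proof.** Suppose $\eta>0$. Then $S_-=k_aS_+>0$, and $\alpha_a<1$ by (8). Summing (8) gives
$$g\ge4S_++\frac{\alpha_a^2}{1-\alpha_a}k_aS_+.$$
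With $u=(1-\alpha_a)/\alpha_a$ this becomes
$$\frac{g}{\alpha_aS_+}\ge4+4u+\frac{k_a}{u}\ge4+4\sqrt{k_a}.$$
The claim follows from $\eta=(k_a\omega(k_a)-1)\alpha_aS_+/g$. □

The next lemma adapts the step size estimates of [8,12] to all weights up to $\omega^*$.

**Lemma 3.** *Let $z\in\mathcal N_\infty^-(\gamma)$, $\gamma\le1/2$ and $E(k_a)\le1$. Then $\Delta x^T\Delta s\le5g/(2\gamma)$. If moreover $(1-\gamma)\sigma\ge\gamma(\eta+1/2)$, then*
$$\alpha_c\ge\underline\alpha:=\frac{\gamma^2}{40(1+\chi)n}.$$

**Proof.** We have $k_a\omega(k_a)^2\le25$. This follows from $\omega\le1$ if $k_a\le25$, and from $\omega(k_a)\le\omega^*(k_a)$ otherwise. By (8), $S_+\le g/4$ and
$$\|w^{-1/2}h\|^2\le\tfrac14S_++\omega(k_a)^2S_-\le7g.$$
Also $\|w^{-1/2}(\sigma\mu_ge-w)\|^2\le(1+1/\gamma)g$. Hence the right-hand side $r$ of (4) satisfies
$$\|w^{-1/2}r\|^2\le(16+2/\gamma)g\le10g/\gamma.$$
Lemma 1 gives the first claim. It also shows that $\Delta x_i\Delta s_i$ and the last bracket of (7) are both at least $-10(1+\chi)g/\gamma$.

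Since $h_i\le w_i/4=(\phi_i(0)+\gamma\mu_g)/4$, we obtain for $0\le\alpha\le\underline\alpha$
$$\phi_i(\alpha)\ge\Bigl(1-\frac{5\alpha}4\Bigr)\phi_i(0)+\frac{\alpha\gamma\mu_g}4-\frac{10\alpha^2(1+\chi)n\mu_g}{\gamma}\ge0.$$
On the same interval $x_i(\alpha)s_i(\alpha)\ge(1-5\alpha/4)w_i-\alpha\gamma\mu_g/4>0$, so $z(\alpha)$ stays positive. □

We first show that the algorithms of [8] tolerate a much larger weight than $1/k$.

**Theorem 1.** *Let $\omega(k)\le k^{-1/2}$ for all $k$. Algorithm 1 with $\gamma<1/3$, and Algorithm 2 with $\rho_1<1/2$, stop on every sufficient HLCP after*
$$\mathcal O\left((1+\chi)n\log\frac{(x^0)^Ts^0}{\epsilon}\right)$$
*iterations. The constant depends only on $\gamma$ and $\rho_1$.*

**Proof.** Here $E(k)<1/4$, so $\eta<1/4$ by Lemma 2. We claim that at every iteration
$$\alpha_c\ge\underline\alpha,\qquad \sigma\le3/4,\qquad 1-\sigma-2\eta\ge c_0, \tag{9}$$
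where $c_0=\min\{1/8,1/2-\varsigma\}>0$ for Algorithm 1 and $c_0=1/2-\rho_1>0$ for Algorithm 2.

Case 1: Algorithm 2, or Algorithm 1 with $\sigma=\varsigma$. Then $(1-\gamma)\sigma\ge\gamma$ and $\sigma\le1/2-c_0$, so (9) follows from Lemma 3.

Case 2: Algorithm 1 accepts $\sigma=\tau$. Then $\alpha_c\ge\gamma/(3n)\ge\underline\alpha$ and $\alpha_a\ge0.1$. From
$$g_a=(1-\alpha_a)g+\alpha_a^2(S_+-S_-)\le(1-\alpha_a/2)^2g$$
we get $\tau\le0.95^6<3/4$, which proves (9) if $\eta\le0$. If $\eta>0$, then
$$\eta^2\le\frac{\alpha_a^2(\sqrt{k_a}-1)^2S_+^2}{g^2}\le\frac{\alpha_a^2(k_a-1)S_+}{4g}=\frac{\alpha_a^2(S_--S_+)}{4g},$$
so $g_a/g\le0.9-4\eta^2$. By convexity, $(0.9-u)^3\le0.729-1.75u$ on $[0,1/4]$. Therefore
$$1-\tau-2\eta\ge0.271+7\eta^2-2\eta\ge0.271-\tfrac17>\tfrac18.$$
This proves (9).

By Lemma 3, the second term of (5) is at least $\gamma/20$ when present, so $\check\alpha\ge\underline\alpha$. Now (5) and (6) give
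$$g(\check\alpha)\le\bigl(1-\tfrac12\check\alpha(1-\sigma-2\eta)\bigr)g\le\bigl(1-\tfrac12c_0\underline\alpha\bigr)g,$$
and the bound follows. □

Algorithm 3 works up to the critical weight. By continuity, the hypothesis of the next theorem holds for some $\delta$ exactly when $\omega<\omega^*$ on $[1,1+4\chi]$.

**Theorem 2.** *Suppose $E(k)\le1-\delta$ for $1\le k\le1+4\chi$. Then Algorithm 3 reduces the gap at every step and stops after*
$$\mathcal O\left(\frac{(1+\chi)n}{\delta\gamma^2}\log\frac{(x^0)^Ts^0}{\epsilon}\right)$$
*iterations.*

**Proof.** Lemma 2 gives $\eta\le1-\delta$. Hence $1-\sigma-\eta\ge\delta/2$ and $(1-\gamma)\sigma\ge3\delta/8\ge\gamma(\eta+1/2)$. By Lemma 3 the step $\underline\alpha$ is available, and
$$g(\underline\alpha)\le\Bigl(1-\frac{\delta\underline\alpha}2+\frac{5\underline\alpha^2}{2\gamma}\Bigr)g\le\Bigl(1-\frac{\delta\underline\alpha}4\Bigr)g.\qquad\square$$

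## 4. Counterexamples above the critical weight

### 4.1. A family of triangular problems

The problems consist of two blocks. The first holds almost all of the gap and can bring $\eta$ arbitrarily close to the bound of Lemma 2. The second is monotone and forces a short step, so that the first block hardly moves.

Call $(k,a)$ *admissible* if $k>1$, $a>1$ and $m:=k/(4a(a-1))$ is rational. Put
$$\eta_0=\frac{k\,\omega(k)-1}{4a+k/(a-1)},\qquad \tau_0=\frac{(1-1/(2a))^6}{(1+m)^3}.$$
For fixed $k>1$ the admissible values of $a$ are dense in $(1,\infty)$, and
$$\eta_0\to E(k)\quad\text{as}\quad a\to1+\sqrt k/2. \tag{10}$$

Fix an admissible pair and a number $\sigma_0\in[0,1]$. Let $t_j=j/(1+j)^2$ for $j=1,2,3$, and define $c\in\mathcal R^3$ by
$$\sum_jc_j=0,\qquad\sum_jc_jt_j=-2a,\qquad\sum_jc_j(4t_j-1)\Bigl(\sigma_0-1-\frac{t_j}a\Bigr)=0. \tag{11}$$
This system is nonsingular, since its rows are the values of polynomials of degrees $0$, $1$ and $2$ at three distinct points.

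Let $T$ be large, and let $\ell=\lceil(1+4\|c\|^2)T^2\rceil$. Divide the indices into consecutive sets $U,V,W_1,W_2,W_3,\{n\}$ with
$$|W_j|=\ell,\qquad |U|\ge T\ell,\qquad |V|=m|U|.$$
Writing $\xi_j=(1+j)(\bar x_{W_j}-1)$, define the problem by
$$\begin{aligned}
s_i&=x_i,&&i\in U,\\
s_i&=1+\tfrac a{a-1}(x_i-1)+4a(\bar x_U-1),&&i\in V,\\
s_i&=1+j(x_i-1),&&i\in W_j,\\
s_n&=x_n+T\textstyle\sum_jc_j\xi_j.
\end{aligned} \tag{12}$$
Its matrix $Q$ is lower triangular with positive diagonal, and $z^0=(e,e)$ is a central point.

**Lemma 4.** *The handicap of problem (12) is $(k-1)/4$.*

**Proof.** Consider the products $u_i(Qu)_i$ in the block $U\cup V$. On $U$ they equal $u_i^2$, and their sum is at least $|U|\bar u_U^2$. On $V$ they satisfy
$$u_i\Bigl(\frac a{a-1}u_i+4a\bar u_U\Bigr)\ge-4a(a-1)\bar u_U^2.$$
So the negative products total at most $k|U|\bar u_U^2$ in absolute value. Both estimates are equalities when $u_i=-1/2$ on $U$ and $u_i=a-1$ on $V$. This block therefore has handicap $(k-1)/4$.

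With $W=W_1\cup W_2\cup W_3$, the quadratic form of the other block is at least
$$\|u_W\|^2+u_n^2-4T\|c\|\ell^{-1/2}|u_n|\,\|u_W\|\ge0.$$
Hence that block has handicap $0$. □

In Sections 4.1 and 4.2, limits and order symbols refer to $T\to\infty$ with the other parameters fixed. They are uniform in $\sigma\in[0,1]$.

All points considered in Lemmas 5 and 6 are constant on each index set. By uniqueness, so are the directions. Their components other than the $n$th therefore solve nonsingular systems of fixed size, whose matrices depend on $T$ only through the point.

**Lemma 5.** *At $z^0$ we have $\alpha_a=1/a$, $k_a\to k$, $\eta\to\eta_0$ and $\tau\to\tau_0$. Moreover,*
$$\Delta x_n=-T+\mathcal O(1),\qquad\Delta s_n=T+\mathcal O(1),$$
*all other components of the direction are $\mathcal O(1)$, and $|\Delta x^T\Delta s|=\mathcal O(n)$.*

**Proof.** Substitution in (2), using $\sum_jc_j=0$, shows that $(\Delta x_i^a,\Delta s_i^a)$ equals
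$$\bigl(-\tfrac12,-\tfrac12\bigr)\text{ on }U\cup\{n\},\qquad(a-1,-a)\text{ on }V,\qquad\bigl(-\tfrac1{1+j},-\tfrac j{1+j}\bigr)\text{ on }W_j.$$
Thus $\alpha_a=1/a$ and $S_-=k|U|/4$. Up to errors $\mathcal O(\ell)=o(|U|)$,
$$S_+=|U|/4,\qquad g=(1+m)|U|,\qquad g_a=(1-1/(2a))^2|U|.$$
The limits follow from the continuity of $\omega$.

The components of the right-hand side of (4) are bounded, so $\Delta x_i$ and $\Delta s_i$ are bounded for $i<n$. On $W_j$ we have $v_i=t_j$, and (4) gives
$$\Delta\xi_j=\sigma-1-t_j/a. \tag{13}$$
By (11) and (12), $\Delta s_n-\Delta x_n=2T$, while $\Delta s_n+\Delta x_n=\mathcal O(1)$ by (4). The last claim follows from $n\ge T^2$. □

### 4.2. Ascent and stalling from the central path

We can now show that Theorem 2 does not extend beyond $\omega^*$, whatever neighborhood is used.

**Theorem 3.** *Suppose $\omega(k)>\omega^*(k)$ for some $k$. Then there is a $P$-matrix LCP with handicap $(k-1)/4$ and central point $(e,e)$ such that, from this point,*
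$$g(\alpha)>g(0)$$
*for every $\sigma\in[0,1]$ and every $\alpha>0$ with $z(\alpha)\ge0$.*

**Proof.** We have $E(k)>1$, and in particular $k>1$. By (10), choose an admissible $a$ with $\eta_0>1$, and take problem (12) with any $\sigma_0$. By Lemma 5, $x_n(\alpha)\ge0$ forces $\alpha=\mathcal O(1/T)$. Then (6) gives
$$\frac{g(\alpha)-g(0)}{\alpha n}=\sigma+\eta-1+\mathcal O(1/T)\ge\eta_0-1+o(1),$$
which is positive for large $T$. □

For $\omega\equiv1$ we have $E(k)=(\sqrt k-1)/4$, which equals $1$ at $k=25$. Theorems 2 and 3 thus locate the limit of the corrector of [12].

**Corollary 1.** *Let $\omega\equiv1$. For each fixed $\kappa\in[0,6)$, Algorithm 3 with $\delta=(5-\sqrt{1+4\kappa})/4$ and $\gamma=\delta/4$ stops on every $P_*(\kappa)$-HLCP after $\mathcal O(n\log((x^0)^Ts^0/\epsilon))$ iterations. For each $\chi>6$, there is a problem with handicap $\chi$ and a central point from which no feasible step along (4), with $\sigma\in[0,1]$, reduces the gap.*

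Algorithms 1 and 2 do not test whether the gap decreases, so Theorem 3 does not yet show that they fail. We follow them for one more iteration.

**Lemma 6.** *Let $a>10$. In (11) take $\sigma_0=\varsigma$ for Algorithm 1, and $\sigma_0=\min\{\max\{\rho_0,\tau_0\},\rho_1\}$ for Algorithm 2. For large $T$, the step from $z^0$ ends at a point $z^1$ where $w_n=\gamma\mu_g$ and $w_i>\gamma\mu_g$ for $i<n$. At $z^1$ we have $\mu_g\to1$ and $\tau\to\tau_0$, and the chosen centering parameter tends to $\sigma_0$. Furthermore, at $z^1$,*
$$\phi_n(\alpha)=\alpha\Bigl[(1-\gamma)\sigma-\gamma\Bigl(\eta_0+\frac1{4a}\Bigr)+o(1)\Bigr]-\alpha^2B \tag{14}$$
*for every $\sigma\in[0,1]$, with coefficients independent of $\alpha$ and $B>0$.*

**Proof.** At $z^0$ we have $\alpha_a<0.1$ and $\tau\to\tau_0$, so the chosen $\sigma$ tends to $\sigma_0$. For $0\le\alpha\le1/T$, Lemma 5 gives
$$x_n(\alpha)=1-\alpha T+\mathcal O(1/T),\qquad s_n(\alpha)=1+\alpha T+\mathcal O(1/T).$$
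All other components, and $g(\alpha)/n$, are $1+\mathcal O(1/T)$. Hence $\alpha_c$ is the positive root of the concave quadratic $\phi_n$, no other constraint is active there, and $T\alpha_c\to\sqrt{1-\gamma}$.

The second term of (5) is bounded away from zero, because $\sigma\le0.9$ and $|\Delta x^T\Delta s|=\mathcal O(n)$. So the step is $\alpha_c$. At $z^1$, both $x_n$ and $s_n$ have positive limits. By (13) and the last equation of (11),
$$\xi_j=\mathcal O(1/T),\qquad T\sum_jc_j(4t_j-1)\xi_j\to0. \tag{15}$$

We next compute the predictor at $z^1$. Its components with $i<n$ tend to their values at $z^0$. On $W_j$ we have $w_i=1+\xi_j+t_j\xi_j^2$, so
$$\Delta\xi_j^a=-\frac{1+\xi_j+t_j\xi_j^2}{1+2t_j\xi_j}=-1-\frac{\xi_j}2+\frac{(4t_j-1)\xi_j}2+\mathcal O(\xi_j^2).$$
Multiply by $Tc_j$ and sum over $j$. By (11), (12) and (15),
$$\Delta s_n^a-\Delta x_n^a=-\tfrac12(s_n-x_n)+o(1).$$
Together with $s_n\Delta x_n^a+x_n\Delta s_n^a=-x_ns_n$, this gives
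$$\Delta x_n^a=-x_n/2+o(1),\qquad\Delta s_n^a=-s_n/2+o(1).$$
Thus index $n$ does not restrict $\alpha_a$, and $v_n\to\gamma/4$. As in Lemma 5, we get $\alpha_a\to1/a$, $k_a\to k$, $\eta\to\eta_0$ and $\tau\to\tau_0$. Consequently $h_n\to\gamma/(4a)$, and the chosen $\sigma$ again tends to $\sigma_0$. Now (7) gives the linear term of (14).

Finally, (13) holds at $z^1$ up to $o(1)$, so $\Delta s_n-\Delta x_n=2T+o(T)$. Since $s_n\Delta x_n+x_n\Delta s_n=\mathcal O(1)$, we have $\Delta x_n\Delta s_n\to-\infty$. The last bracket of (7) equals $(1-\gamma/n)\Delta x_n\Delta s_n+\mathcal O(1)$, so it is negative. □

We say that an algorithm *stalls* at a point if its stopping tests fail there and it computes the step zero. It then repeats the same iteration forever.

**Theorem 4.** *Let $\epsilon\le1$, and let the other parameters take any values allowed in Section 3.1. In each of the following cases there is a $P$-matrix LCP on which the algorithm, started at the central point $(e,e)$, stalls after one step.*

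1. *Algorithm 1 or 2, if $\sqrt k\,\omega(k)$ is unbounded. At the stalling point, no $\sigma\in[0,1]$ and $\alpha>0$ give $z(\alpha)\in\mathcal N_\infty^-(\gamma)$.*
2. *Algorithm 1, if $\omega(k)>\omega^*(k)$ for some $k>324$. The handicap is $(k-1)/4$.*
3. *Algorithm 1 with $\omega\equiv1$. The handicap is any prescribed number greater than $11$.*

*The stall persists under all sufficiently small perturbations of $Q$, $R$ and $z^0$, with $b=Qx^0+Rs^0$.*

**Proof.** We apply Lemma 6. At $z^0$ and $z^1$, both $g/n$ and $g_a/n$ have positive limits, so the stopping tests fail for large $T$. It remains to make the bracket in (14) negative.

Case 1: Here $E$ is unbounded above as $k\to\infty$. Choose $k>324$ with $E(k)>1/\gamma$. Since $1+\sqrt k/2>10$, (10) gives an admissible $a>10$ with $\eta_0>1/\gamma$. The bracket is then negative for all $\sigma\in[0,1]$.

Case 2: Algorithm 1 uses $\sigma=\varsigma$ at $z^1$, so it suffices that
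$$\eta_0+\frac1{4a}>1. \tag{16}$$
By (10), some admissible $a>10$ has $\eta_0>1$.

Case 3: Let $k=1+4\chi>45$, and define $a>10$ by $a(a-1)=2k$. Then $m=1/8$ and $\eta_0=(a^2-a-2)/(9a)$. Condition (16) becomes $a^2-10a+1/4>0$, which holds.

For the last assertion, fix a large $T$. Nearby pairs are sufficient, because $-R^{-1}Q$ remains a $P$-matrix. Near $z^0$ and $z^1$, the quantities $\alpha_a$, $h$ and $\sigma$ and the directions depend continuously on the data and the point. The first step ends at a simple root of $\phi_n$, with all other restrictions inactive. So after a small perturbation it still ends near $z^1$ with $w_n=\gamma\mu_g$, and both coefficients in (14) remain negative. □

### 4.3. Convergence to a point that is not a solution

The stall in Theorem 4 occurs on the boundary of the neighborhood. We now give a failure in its interior, which neither a wider neighborhood nor shorter steps can repair.

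**Theorem 5.** *Let $\omega(k)=k^{-\theta}$ with $0\le\theta<1/2$, and fix $0<\gamma<\sigma<1$. There are a $P$-matrix LCP of order two, a point $z^*\in\mathcal F^0$, a relatively open set $\mathcal U\subset\mathcal N_\infty^-(\gamma)$ containing $z^*$, a norm $\|\cdot\|_*$ and a number $q\in(0,1)$ with the following property. For all $z\in\mathcal U$ and $\alpha\in[0,1]$,*
$$z(\alpha)\in\mathcal U,\qquad g(\alpha)>1,\qquad\|z(\alpha)-z^*\|_*\le(1-q\alpha)\|z-z^*\|_*.$$
*If $\sigma=\rho_0$ and $\gamma=\rho_0/(1+\rho_0)$, then Algorithm 2 with sufficiently small $\epsilon$ converges to $z^*$ from every point of $\mathcal U$.*

**Proof.** *The problem.* Let $\beta>0$ be small and put $t=\beta(1-\beta)$. For $a>1$ set
$$w_1^*=\frac{\sigma}{1+t/a},\qquad w_2^*=2-w_1^*,\qquad k=\frac{a(a-1)w_2^*}{t\,w_1^*}.$$
Choose $a>1$ so that
$$(a-1)k^{-\theta}=1-\sigma/w_2^*. \tag{17}$$
Such an $a$ exists. The right side lies in $(1-\sigma,1)$, while the left side tends to $0$ as $a\to1$ and, since $\theta<1/2$, to $\infty$ as $a\to\infty$.

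From now on, limits refer to $\beta\to0$. We have $w^*\to(\sigma,2-\sigma)$. If $\theta>0$, the left side of (17) is at most $(a-1)^{1-\theta}t^\theta$, so $a\to\infty$. If $\theta=0$, then $a\to a_0:=2-\sigma/(2-\sigma)>1$. In both cases $k\to\infty$. Put
$$\nu=\frac{2\theta}{1-2\theta},\qquad\lambda=\frac{a+\nu}{2a-1},\qquad p=a-1+\lambda.$$
For small $\beta$ we have $0<\lambda<1$. Define the feasible plane, with coordinates $y=(\xi,\zeta)$, by
$$\begin{aligned}
x_1&=1+(1-\beta)\xi,&s_1&=w_1^*(1+\beta\xi),\\
x_2&=1+\lambda\zeta-p\xi,\qquad&s_2&=w_2^*\bigl(1+(1-\lambda)\zeta+p\xi\bigr).
\end{aligned} \tag{18}$$
Eliminating $y$ gives a lower triangular matrix with positive diagonal. Let $z^*$ be the point $y=0$. There $w=w^*$, $\mu_g=1$, and the Jacobian of $w$ is $w'(0)=\operatorname{diag}(w^*)$. For small $\beta$, both components of $w^*$ exceed $\gamma$.

*The corrector near $z^*$.* Write the second components of the predictor as $\Delta x_2^a=(A-1)x_2$ and $\Delta s_2^a=-As_2$. Equations (2) and (18) give
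$$\Delta\xi^a=-\frac{1+\xi+t\xi^2}{1+2t\xi},\qquad\lambda A\frac{s_2}{w_2^*}+(1-\lambda)(A-1)x_2=-p\,\Delta\xi^a. \tag{19}$$
Thus $A=a$ at $z^*$. Near $z^*$ we have $\alpha_a=1/A$ and
$$S_+=t\,w_1^*(\Delta\xi^a)^2,\qquad k_a=\frac{A(A-1)w_2}{S_+},\qquad h_1=\frac{S_+}A,\qquad H:=-h_2=(A-1)w_2k_a^{-\theta}.$$
These functions are smooth there. At $z^*$, the definition of $w_1^*$ and (17) give $h_1=\sigma-w_1^*$ and $H=w_2^*-\sigma$. So the right-hand side of (4) vanishes at $z^*$.

*The linearization.* The full step is the map
$$\Phi(y)=y+w'(y)^{-1}(\sigma\mu_ge-w-h).$$
It fixes $0$, and its differential there is
$$d\Phi=\operatorname{diag}(w^*)^{-1}(\sigma e\,d\mu_g-dh). \tag{20}$$
Differentiating (19) and the formula for $H$ at $0$, we obtain
$$dA=p\bigl(a-2t-\lambda(2a-1)\bigr)d\xi-\lambda(1-\lambda)(2a-1)\,d\zeta, \tag{21}$$
$$\frac{dS_+}{S_+}=2(1-2t)\,d\xi,\qquad\frac{dH}H=(1-\theta)\,d\zeta+\Bigl(\frac{1-\theta}{a-1}-\frac\theta a\Bigr)dA+\theta\frac{dS_+}{S_+}. \tag{22}$$
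By the choice of $\lambda$, the coefficient of $d\xi$ in (21) is $-p(\nu+2t)$.

If $\theta>0$, then $dA/a\to-\nu\,d\xi-\frac12d\zeta$, and (22) gives $dH/H\to\frac12d\zeta$. If $\theta=0$, then $dH/H\to\frac{a_0-1}{2a_0-1}d\zeta$. In both cases $dH/H\to\vartheta\,d\zeta$ with $0<\vartheta\le1/2$, and
$$\frac{dh_1}{w_1^*}=\frac ta\Bigl(\frac{dS_+}{S_+}-\frac{dA}a\Bigr)\to0.$$
With $f=\sigma/(2-\sigma)\in(0,1)$, the matrix of (20) therefore tends to
$$\begin{pmatrix}\sigma/2&1-\sigma/2\\ f\sigma/2&\ f(1-\sigma/2)+(1-f)\vartheta\end{pmatrix}.$$
This matrix is positive, with row sums $1$ and $f+(1-f)\vartheta<1$. Both row sums of its square are below $1$, so its spectral radius is below $1$.

*The contraction.* Fix $\beta$ so small that $\Phi'(0)$ also has spectral radius below $1$. For a suitable norm and some $q\in(0,1)$, we then have $\|\Phi(y)\|_*\le(1-q)\|y\|_*$ on a small open ball $\mathcal U$ about $0$. Take the ball inside $\mathcal N_\infty^-(\gamma)$, with $g>1$ on it. A step of size $\alpha$ leads to $(1-\alpha)y+\alpha\Phi(y)$, so the first assertion follows from the triangle inequality.

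At $z^*$ we have $0<g_a\le w_1^*<\sigma$ and $g=2$, so $\tau<\sigma$. Shrink the ball so that $\tau<\sigma$ and $g_a$ is bounded away from zero on it. Since the direction vanishes at $z^*$, we may also assume that the second term of (5) exceeds $1$ whenever it is present. For small $\epsilon$, Algorithm 2 then never stops, always chooses $\sigma=\rho_0$, and takes unit steps. □

Theorems 1 and 4 together settle the exponent.

**Corollary 2.** *Let $\omega(k)=k^{-\theta}$ with $\theta\ge0$. Consider Algorithm 1 with $\gamma<1/3$, or Algorithm 2 with $\rho_1<1/2$. The algorithm stops for every sufficient HLCP, every $z^0\in\mathcal N_\infty^-(\gamma)$ and every $\epsilon>0$ if and only if $\theta\ge1/2$.*

## 5. Examples

The following examples are computed exactly, with $R=-I$.

**Example 1.** The first block of (12) with $|U|=7$, $|V|=5$ and $a=7/2$ is
$$Q=\begin{pmatrix}I_7&0\\2J&\frac75I_5\end{pmatrix},\qquad b=Qe-e,$$
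where $J$ is the $5\times7$ all-ones matrix. Its handicap is $6$. At $(e,e)$ we have $\alpha_a=2/7$, $S_+=7/4$ and $S_-=175/4$. For $\omega\equiv1$ this gives $\eta=1$. So Lemma 2 holds with equality, and $g'(0)=\sigma g\ge0$.

**Example 2.** Let $\omega\equiv1$, $\sigma=0.7$ and
$$Q=\begin{pmatrix}3&0\\28&7\end{pmatrix},\qquad b=\begin{pmatrix}0\\28\end{pmatrix}.$$
The handicap is $25/12$, and the solution is $x=(0,4)$. At $x=(1,1)$, $s=(3,7)$ we find $\Delta x^a=(-1/2,1/2)$, $\alpha_a=2/3$ and $h=(1/2,-7/2)$. Since $\sigma\mu_g=7/2$, the direction (4) is zero.

The problem has the form (18) with $w^*=(3,7)$, $\beta=\lambda=1/2$, $a=3/2$ and $p=1$. Formulas (20)–(22) give
$$\Phi'(0)=\begin{pmatrix}11/60&137/180\\3/20&7/20\end{pmatrix},$$
with row sums $17/18$ and $1/2$. Hence this point, whose gap is $10$, attracts Algorithm 2 with $\rho_0=0.7$.

**Example 3.** This example shows what larger weights can gain. Fix $0<\gamma<1/2$, $0<\sigma<1$ and $\omega(k)=k^{-\theta}$ with $\theta>0$. For large $T$, consider
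$$s_1=x_1,\qquad s_2=x_2+T\bigl(x_1-\sqrt{2-\gamma}\bigr),$$
whose handicap is $\chi=(T^2-4)/16$. Take the point $x=s=(\sqrt{2-\gamma},\sqrt\gamma)$, where $\phi_2(0)=0$.

As $T\to\infty$, we have $\alpha_a=\Theta(1/T)$, and both $-v_2$ and $k_a$ are $\Theta(T^2)$. Thus $h_1\to0$ and $-h_2=\Theta(T^{1-2\theta})$. By (4), $\Delta x_1$ tends to a negative constant, $\Delta s_2-\Delta x_2=T\Delta x_1$ and $\Delta s_2+\Delta x_2=o(T)$. So (7) gives
$$\phi_2(\alpha)=\alpha\,\Theta(1+T^{1-2\theta})-\alpha^2\,\Theta(T^2).$$
Up to the positive root of $\phi_2$ both products change by $o(1)$, so that root is $\alpha_c$. Therefore
$$\alpha_c=\Theta\bigl(\chi^{-\min\{1,\ \theta+1/2\}}\bigr).$$
At this point the step is of larger order than the $1/\chi$ guaranteed in [8] exactly when $\theta<1/2$. These are the exponents for which convergence is lost.

## 6. Conclusions

The rescaling introduced in [8] cannot simply be dropped, but it can be weakened from $1/k_a$ to the order $1/\sqrt{k_a}$, and no further. For methods that reduce the gap at every step, with centering parameters in $[0,1]$, the exact boundary is $(5+4\sqrt{k_a})/k_a$. This gives the critical handicap $6$ for the corrector of [12].

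Our counterexamples concern correctors of the form (3) and do not exclude other kinds of damping. We have not settled the case where $\omega$ touches $\omega^*$ without exceeding it, or whether Theorem 1 holds for $\gamma\ge1/3$ and $\rho_1\ge1/2$. The infimum of the handicaps at which Algorithm 1 with $\omega\equiv1$ fails is at most $11$, and its exact value remains open.
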